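# The Number of Isolated Solutions of the Generalized Linear Complementarity Problem Over a Three-Dimensional Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many isolated solutions a generalized linear complementarity problem (GLCP) can have over a prescribed pointed, full-dimensional polyhedral cone when monotonicity is not assumed. Over the cone spanned by a regular $s$-gon the answer is $2s+2$. We prove that the smallest answer among all such cones in $R^3$ with $s$ facets has exact order $\sqrt{\log s}$. In each fixed higher dimension the smallest answer also tends to infinity with $s$ and is $O(\sqrt{\log s})$, but there our bounds do not match.

**Keywords** GLCP, polyhedral cone, isolated solution, extremal bound

## 1 Introduction

Take $M,N\in R^{m\times n}$ and $p,q\in R^m$, and put $F(x)=Mx+p$, $G(x)=Nx+q$. For a polyhedral cone $\mathscr K\subset R^m$ with dual cone $\mathscr K^\circ=\{w\mid w^\top u\ge0\ \ \forall u\in\mathscr K\}$, the GLCP asks for $x\in R^n$ with

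$$F(x)\in\mathscr K,\qquad G(x)\in\mathscr K^\circ,\qquad F(x)^\top G(x)=0. \tag{1.1}$$

We always suppose that $\mathscr K$ is pointed and has nonempty interior. Let $\nu(\mathscr K)$ be the largest number of isolated solutions of (1.1) over all choices of $n,M,N,p,q$, and set

$$\nu_m(s)=\min\{\nu(\mathscr K)\mid \mathscr K\subset R^m\text{ has } s\text{ facets}\}.$$

Zhang and Sun [1] reduce a solvable GLCP with $M^\top N$ positive semi-definite to a convex quadratic program, so such a problem has at most one isolated solution. Following [2,3], they also test their algorithm on indefinite matrices, over the cones in $R^3$ spanned by regular $s$-gons. These cones have $\nu(\mathscr K)=2s+2$, one solution for each face (Example 5.1). The orthant behaves in the same way, with the classical value $2^m$ (see [4]). This raises a question: does a large number of facets always permit many solutions, or can the shape of the cone prevent them for all data at once?

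The closest earlier work that we know concerns antiprisms. Broadie [5] studied polytopes in which the origin projects into the relative interior of every face, which is the mechanism of Example 5.1. Dobbins [6, Lemma 3.6] gave a 12-gon for which the vertex directions of one projective copy never interlace with the edge normals of another. His example shows that a perfect pattern can be impossible, but not how much of the pattern can survive. Equilibria of polygons that finely approximate a smooth curve are counted in [7]. We know of no earlier lower bound for $\nu_3(s)$ that grows with $s$, and of no sublinear upper bound.

Our main result is that, for every $s\ge3$,

$$\tfrac1{18}\sqrt{\log s}\ \le\ \nu_3(s)\ \le\ 10^5\sqrt{\log s}. \tag{1.2}$$

There are two parts to it. First, every cone in $R^3$ with $s$ facets admits at least $\frac1{18}\sqrt{\log s}$ isolated solutions, already for $M=I$, $p=0$ and an open set of data $(N,q)$, with $N$ not necessarily symmetric. Second, we construct cones over which no GLCP, square or not, exceeds the upper bound. The constants are not optimized.

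The trade-off between depth and branching in our proofs, and the substitution of small copies, are in the spirit of Chazelle, Edelsbrunner and Guibas [8]. They obtained the order $\log s/\log\log s$ for the analogous min–max problem about plane sections of 3-polytopes.

Below, $\log$ has base 2, $\ln$ is the natural logarithm, and vectors are columns. The faces of $\mathscr K$ include $\{0\}$ and $\mathscr K$. We write $f\lesssim g$ for $f=O(g)$.

## 2 The staircase reformulation of the GLCP

This section turns the counting of solutions into the counting of zeros on a polygonal path.

The *cell* of a face $\mathscr F$ is $\mathscr F\times(\mathscr K^\circ\cap\mathscr F^\perp)$. A point $x$ solves (1.1) exactly when $(F(x),G(x))$ lies in a cell. Cells are convex, so each accounts for at most one isolated solution. A point in the relative interior of one cell lies in no other cell.

Use coordinates $(\xi,\eta,\zeta)$ in $R^3$ and put $\omega=\zeta-\xi\eta$. A *staircase* is a finite polygonal path along which

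$$d\zeta=\eta\,d\xi,\qquad\text{equivalently}\qquad d\omega=-\xi\,d\eta,$$

and whose segments are alternately *horizontal* ($\xi$ increases, $\eta$ is constant) and *vertical* ($\eta$ decreases, $\xi$ is constant). Segments are closed. An *arc* is a closed connected part of a staircase, and is itself a staircase. To a point $z=(\xi,\eta,\zeta)$ attach the orthogonal vectors

$$v(z)=(1,\xi,\zeta),\qquad a(z)=(\omega,\eta,-1).$$

The functions $a^\top Ev$ with $E\in R^{3\times3}$ form the eight-dimensional space

$$H=\operatorname{span}\{1,\ \eta,\ \xi,\ \zeta,\ \omega,\ \eta\zeta,\ \xi\omega,\ \zeta\omega\},$$

on which we fix a norm. On each segment one of $v,a$ is constant, so every $h\in H$ is affine there.

For a staircase $\Gamma$, let $\operatorname{cr}(\Gamma,h)$ count the segments at whose ends $h$ has strictly opposite signs. Let $Z(\Gamma,h)$ count the segments on which $h$ has a zero. Write $\operatorname{cr}(\Gamma)$ and $Z(\Gamma)$ for the maxima over $h\in H\setminus\{0\}$.

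The following changes of coordinates preserve staircases and $H$, and hence these maxima.

- *Scaling:* $(\lambda\xi,\mu\eta,\lambda\mu\zeta)$ with $\lambda,\mu>0$.
- *Shift* to a point $z=(\xi_0,\eta_0,\zeta_0)$: $\xi_z=\xi-\xi_0$, $\eta_z=\eta-\eta_0$, $\zeta_z=\zeta-\zeta_0-\eta_0\xi_z$. Here $\omega_z=\zeta_z-\xi_z\eta_z=\omega+\xi_0\eta-\zeta_0$.
- *Reversal:* $(-\xi,-\eta,\zeta)$, with the path run backwards.
- *Swap:* $(\eta,\xi,-\omega)$, with the path run backwards. The new $\omega$ is $-\zeta$.

Let $\mathscr K$ be the cone over $\{1\}\times\Pi$, where $\Pi$ is a convex polygon in the $(\xi,\zeta)$-plane with no edge parallel to the $\zeta$-axis. The upper boundary of $\Pi$, with $\eta$ as the slope of a supporting line, defines a staircase $\Gamma$. Its horizontal segments are the upper edges, and its vertical segments are the vertices between them. We say that $\mathscr K$ *carries* $\Gamma$. The cell belonging to a segment $e$ is the three-dimensional simplicial cone

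$$\mathscr C_e=\{(\alpha v(z),\beta a(z))\mid z\in e,\ \alpha,\beta\ge0\}.$$

**Theorem 2.1** Suppose that $\mathscr K$ carries $\Gamma$.

(i) For $n=3$, $M=I$, $p=0$ and a nonempty open set of $(N,q)$, problem (1.1) has at least $\operatorname{cr}(\Gamma)/2$ isolated solutions.

(ii) If the lower boundary of $\Pi$ is a single edge, then $\nu(\mathscr K)\le Z(\Gamma)+7$.

**Proof.** (i) Let $h=a^\top Ev$ attain $\operatorname{cr}(\Gamma)$. Since $a^\top v=0$ and $E$ has a real eigenvalue, we may take $E$ singular. Then $h=\det(Pv,Qa)$ for some $P,Q\in R^{2\times3}$. Perturb $P,Q$ so that their kernels meet $\partial\mathscr K$ and $\partial\mathscr K^\circ$, respectively, only at $0$. A small perturbation keeps the strict sign changes.

At the zero inside a crossed segment $e$ we have $Pv=\lambda Qa$ with $\lambda\ne0$. After replacing $Q$ by $-Q$ if necessary, $\lambda>0$ for at least half of these segments. For each of them, $(v,\lambda a)$ lies in the relative interior of $\mathscr C_e$ and in the kernel of $\Phi(u,w)=Pu-Qw$. Moreover, $\Phi$ has rank two on $\operatorname{span}\mathscr C_e$, because $h\not\equiv0$ on $e$.

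Choose a linear function $\ell$ that is positive on $(\mathscr K\times\mathscr K^\circ)\setminus\{0\}$. The three-dimensional affine space $L=\{\Phi=0,\ \ell=1\}$ meets each of these cells transversally, in one relative interior point. This persists under small perturbations of $L$, and the graphs $\{(x,Nx+q)\}$ are dense among such spaces. The intersection points give distinct isolated solutions.

(ii) If $x\mapsto(F(x),G(x))$ is not injective, no solution is isolated. Otherwise identify $R^n$ with its image $L$. Five cells belong to no segment: those of $\{0\}$, of $\mathscr K$, of the lower edge and of its two ends. Discard the at most five isolated solutions in these cells. Each remaining one is a pair $(u,w)$ with $u,w\neq0$, lying in some $\mathscr C_e$, and distinct solutions have distinct $e$. If any remain, then $0\notin L$, since otherwise they could be rescaled.

Such a point lies on at most one facet of $\mathscr C_e$. Hence every line through it in $\operatorname{span}\mathscr C_e$ meets $\mathscr C_e$ in more than a point. By isolation, $L\cap\operatorname{span}\mathscr C_e$ is a single point, so $\operatorname{span}L\cap\operatorname{span}\mathscr C_e$ is a line. Two generic linear functions vanishing on $L$ therefore form a map $\Phi(u,w)=Pu-Qw$ of rank two on each of these finitely many spaces $\operatorname{span}\mathscr C_e$. The function $h=\det(Pv,Qa)$ has a zero on each corresponding segment. If $h\ne0$, at most $Z(\Gamma)$ solutions remain.

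Suppose $h=0$, and let $e$ be vertical. The rank condition forces $Pv=0$ and $\operatorname{rank}Q=2$. Thus $w$ lies on the single ray $\ker Q\cap\mathscr K^\circ$. All solutions with $w$ on that ray share a cell, so at most one is isolated. The same argument applies to horizontal segments, and at most two solutions remain. ∎

## 3 Subdivision method and the lower bound

Fix a staircase $\Gamma$ with at least one segment, and put $k=\operatorname{cr}(\Gamma)\ge1$. Every arc $J$ of $\Gamma$ has $\operatorname{cr}(J)\le k$. Given positive monotone functions $f,g$, call an arc *doubling* if both change on it by a factor of at least 2.

**Lemma 3.1** Let $J$ be an arc of $\Gamma$ in one of the following situations.

(a) $J$ lies on one side of a point $b\in\Gamma$, and $f=|\xi_b|$, $g=|\eta_b|$ are positive on $J$.

(b) $\xi,\eta>0$ and $\omega\ge c$ on $J$ for a constant $c$, and $f=\eta$, $g=\zeta-c$.

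Then $J$ contains at most $3k$ non-overlapping doubling arcs.

**Proof.** In case (a), by reversal suppose that $J$ follows $b$, and put $\theta=\zeta_b/(\xi_b\eta_b)$. From $\zeta_b=\int_b\eta_b\,d\xi$ we get $0\le\theta\le1$. On horizontal segments $d\theta=(1-\theta)\,d\ln f$, and on vertical ones $d\theta=-\theta\,d\ln g$.

In case (b), put $\theta=(\omega-c)/(\zeta-c)\in[0,1]$. On vertical segments $d\theta=-(1-\theta)\,d\ln f$, and on horizontal ones $d\theta=-\theta\,d\ln g$.

In both cases, therefore,

$$|d\theta|=(1-\theta)\,|d\ln f|+\theta\,|d\ln g|.$$

The variation $V$ of $\theta$ on a doubling arc satisfies

$$V\ge(1-\max\theta+\min\theta)\ln2\ge(1-V)\ln2,$$

so $V>1/3$. On the other hand, $\theta=h_1/h_2$ with $h_1,h_2\in H$ and $h_2>0$ on $J$, and $\theta$ is monotone on each segment. Counting level crossings, as in Banach's indicatrix formula, shows that its total variation on $J$ is

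$$\int_0^1\operatorname{cr}(J,h_1-\tau h_2)\,d\tau\le k.\qquad∎$$

**Lemma 3.2** Let $z_1,\dots,z_r$ be successive points of $\Gamma$ with $\xi_j,\eta_j>0$, $\xi_{j+1}\ge2\xi_j$ and $\eta_{j+1}\le\eta_j/2$. Then $r<2^{6k+2}$.

**Proof.** We have $\omega_j<\zeta_j$ and

$$\omega_{j+2}-\zeta_j=\int_{z_j}^{z_{j+2}}(\eta-\eta_{j+2})\,d\xi-\xi_j\eta_{j+2}\ge(\eta_{j+1}-\eta_{j+2})(\xi_{j+1}-\xi_j)-\xi_j\eta_{j+2}\ge0.$$

So the intervals $[\omega_j,\zeta_j]$ with $j$ even run from left to right without overlapping.

If $r\ge2^{6k+2}$, take $2^{6k+1}$ of these intervals. Split the family into its first and second halves, keep the half with the shorter convex hull, and repeat until one interval is left. Listed from the smallest, the hulls $[c_i,d_i]$, $0\le i\le6k+1$, satisfy

$$d_{i+1}-c_{i+1}\ge2(d_i-c_i),$$

and each step moves only one endpoint.

If a step moves the right endpoint, then $d_{i+1}-d_i\ge d_i-c_i\ge d_i-c_0$. Hence $\zeta-c_0$ at least doubles between the two points $z_j$ with $\zeta_j=d_i$ and $\zeta_j=d_{i+1}$, while $\eta$ is at least halved. These arcs do not overlap. They all follow the point whose interval is $[c_0,d_0]$, and $\omega\ge c_0$ from that point to $z_r$. By Lemma 3.1(b), at most $3k$ steps move the right endpoint. By the swap, at most $3k$ move the left one. But there are $6k+1$ steps. ∎

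**Lemma 3.3** An arc $J$ of $\Gamma$ with at least five segments can be cut into at most $2^{6k+4}$ arcs $J'$, each of which is a single segment or has the following property. For every $b\in J'$, either the initial points or the final points $y'$ of $J'$ and $y$ of $J$ satisfy

$$|\xi_b(y)|\ge2|\xi_b(y')|\quad\text{and}\quad|\eta_b(y)|\ge2|\eta_b(y')|. \tag{3.1}$$

**Proof.** Shift and scale so that $(\xi,\eta)$ runs from $(0,1)$ to $(1,0)$ along $J$. Cut off the first two and the last two segments. The rest lies over the open unit square. Cut it into at most three parts, each lying over a closed quarter of the square.

On each part, $f=\min(\xi,1-\xi)$ and $g=\min(\eta,1-\eta)$ are positive and monotone. Move along the part, and cut as soon as both have changed by a factor of at least 2 since the previous cut. In the quarters at $(0,1)$ and $(1,0)$, Lemma 3.1(a), applied at an endpoint of $J$, gives at most $3k+1$ pieces. In the quarter at $(0,0)$, Lemma 3.2 gives at most $2^{6k+2}$ pieces. The same holds at $(1,1)$ after a shift and reversal. The total is at most $4+3\cdot2^{6k+2}\le2^{6k+4}$.

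On each such piece $J'$, one of $f,g$ changes by a factor of at most 2. By symmetry, say it is $f$. Then the $\xi$-width of $J'$ is at most its $\xi$-distance from either end of $J$, so the first inequality of (3.1) holds at both ends. The $\eta$-height of $J'$ is at most $1/2$ and that of $J$ is 1, so the second inequality holds at one end at least. ∎

**Theorem 3.1** Let $\mathscr K\subset R^3$ have $s$ facets. For $n=3$, $M=I$, $p=0$ and a nonempty open set of $(N,q)$, problem (1.1) has at least $\frac1{18}\sqrt{\log s}$ isolated solutions.

**Proof.** An invertible change $x\mapsto Tx$ replaces $(\mathscr K,N,q)$ by $(T\mathscr K,T^{-\top}NT^{-1},T^{-\top}q)$. So we may suppose that $\mathscr K$ carries a staircase $\Gamma$ and that at least $s/2$ edges are upper edges. Then $\Gamma$ has at least $s-1$ segments. Put $k=\operatorname{cr}(\Gamma)$.

Starting from $\Gamma$, apply Lemma 3.3 to every piece with at least five segments, and do this for $6k+1$ rounds. Suppose that such a piece is still present. Together with its ancestors it forms a chain $\Gamma=J_0\supset\dots\supset J_{6k+1}$. Choose $b\in J_{6k+1}$ with at least two segments of that piece on each side. Then $\xi_b$ and $\eta_b$ are nonzero at both ends of $J_{6k+1}$ and beyond them. By (3.1), one side of $b$ contains $3k+1$ non-overlapping doubling arcs, contrary to Lemma 3.1(a).

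Thus every final piece has at most four segments, and

$$s\le1+4\cdot2^{(6k+4)(6k+1)}\le2^{81k^2}.$$

Theorem 2.1(i) gives at least $k/2\ge\frac1{18}\sqrt{\log s}$ isolated solutions. ∎

## 4 Substitution method and the upper bound

The preceding proof allows $2^{O(k)}$ pieces in each of $O(k)$ rounds. We now construct staircases that use both allowances at once.

A *list* is a finite sequence of points $(\xi_i,\eta_i)$ with positive coordinates, $\xi_i$ strictly increasing and $\eta_i$ strictly decreasing. Join each point to the next by a vertical and then a horizontal segment. This determines a staircase, up to an immaterial constant in $\zeta$. We give it the same name as the list, and call the listed points its *peaks*.

**Algorithm 4.1**

**Step 1.** Fix $k\ge2$. Let $\Delta_1$ consist of the point $(1,1)$. For $j=1,\dots,k-1$, write $\Delta_j=((\xi_i,\eta_i))_i$, choose $t$ large enough for Lemmas 4.1 and 4.2, and let $\Delta_{j+1}$ be the concatenation

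$$\big((t^{-4}\xi_i,\ t^{3}\eta_i)\big)_i,\qquad(1,1),\qquad\big((t^{3}\xi_i,\ t^{-5}\eta_i)\big)_i .$$

**Step 2.** Put $\Delta=\Delta_k$ and mark its $2^{k-1}$ odd-numbered peaks.

**Step 3.** Let $\Gamma_0=\Delta_1$. For $l=0,\dots,k-1$, choose $\varepsilon>0$ small enough for Lemma 4.3. Form $\Gamma_{l+1}$ from $\Delta$ by replacing each marked peak $(\xi_i,\eta_i)$ with the list

$$\big((\xi_i+\varepsilon^3\xi,\ \eta_i+\varepsilon^2\eta)\big)_{(\xi,\eta)\in\Gamma_l}.$$

The output $\Gamma_k$ has at least $2^{k(k-1)}$ peaks. In analyzing it we use the upper semicontinuity of $Z$: if $h$ has no zero on a segment, then nearby functions have no zero on nearby segments.

**Lemma 4.1** If $t$ is large enough at each stage, then $Z(\Delta_j)\le42j+3$.

**Proof.** Decompose $H=H_{-1}\oplus H_0\oplus H_1$, where

$$H_{-1}=\operatorname{span}\{\eta,\eta\zeta\},\qquad H_0=\operatorname{span}\{1,\zeta,\omega,\zeta\omega\},\qquad H_1=\operatorname{span}\{\xi,\xi\omega\}.$$

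For $h\ne0$, let $\sigma(h)$ be the largest minus the smallest index of a nonzero component. Let $\kappa(h)$ be $0,1,2$ or $4$ according to the first of the sets

$$R\cdot1\cup R\cdot(\zeta-\omega),\qquad\operatorname{span}\{1,\zeta-\omega\},\qquad\operatorname{span}\{1,\zeta,\omega\},\qquad H_0 \tag{4.1}$$

that contains the $H_0$-component of $h$. Put $\iota=\sigma+\kappa\le6$. We prove by induction that

$$Z(\Delta_j,h)\le3+7j\,\iota(h). \tag{4.2}$$

If $\iota(h)=0$, then $h$ is a multiple of $1$ or $\xi\eta$, or lies in $H_{\pm1}$. In the region $\xi,\eta>0$ its zero set is empty or a level set of $\zeta$ or $\omega$. Such a level set meets at most three segments, so (4.2) holds. It also holds for $j=1$, where there are no segments.

The staircase $\Delta_{j+1}$ consists of four connecting segments and the images of $\Delta_j$ under

$$\phi_L=(t^{-4}\xi,\ t^3\eta,\ t^{-1}\zeta),\qquad\phi_R=(t^3\xi,\ t^{-5}\eta,\ t^{-2}\zeta+c_t).$$

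Integrating $\eta\,d\xi$ over the connecting segments gives $c_t\to1$ as $t\to\infty$. Composition with either map preserves each $H_i$ and each of the closed sets (4.1).

Suppose that functions $h_t$ violate (4.2) for $\Delta_{j+1}$ along a sequence $t\to\infty$. Pass to a subsequence on which $\kappa(h_t)$ and the set of indices of nonzero components are fixed. Suppose also that $h_t\circ\phi_L$ and $h_t\circ\phi_R$, scaled to norm one, converge to $h^L$ and $h^R$. We claim that

$$\sigma(h^L)+\sigma(h^R)\le\sigma(h_t),\qquad\kappa(h^L)+\kappa(h^R)\le\kappa(h_t). \tag{4.3}$$

The ratio $\rho=\|h\circ\phi_R\|/\|h\circ\phi_L\|$ satisfies, uniformly in $h\ne0$,

$$\rho\lesssim t^{-7}\ \text{ on }H_{-1},\qquad t^{-4}\lesssim\rho\lesssim t^2\ \text{ on }H_0,\qquad t^5\lesssim\rho\ \text{ on }H_1 .$$

So if $h^L$ has a nonzero component in $H_i$, then $h^R$ has none of smaller index. This gives the first inequality.

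For the second, both $\kappa(h^L)$ and $\kappa(h^R)$ are at most $\kappa(h_t)$, so we may suppose that both are positive. Then the $H_0$-components $g^L,g^R$ of $h^L,h^R$ are nonconstant. Let $g_t$ be the $H_0$-component of $h_t$, scaled to norm one. Along a further subsequence $g_t\to g\ne0$, which we view as a polynomial in $(\zeta,\omega)$.

Composition with $\phi_L$ multiplies the Taylor terms of degree $i$ at $(0,0)$ by $t^{-i}$. Composition with $\phi_R$ multiplies those at $(c_t,c_t)$ by $t^{-2i}$. As $g^L,g^R$ are nonconstant, $g(0,0)=g(1,1)=0$. Thus $g$ is not a multiple of $\zeta\omega$ or of $(\zeta-1)(\omega-1)$, so its gradient is nonzero at both points. It follows that $g^L,g^R$ are affine, with linear parts proportional to these gradients. There are three cases.

- If $\kappa(h_t)=4$, then $\kappa(h^L)+\kappa(h^R)\le2+2$.
- If $\kappa(h_t)=2$, then $g$ is a multiple of $\zeta-\omega$, so $\kappa(h^L)+\kappa(h^R)\le1+1$.
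- If $\kappa(h_t)=1$, write $g_t=\alpha_t+\beta_t(\zeta-\omega)$. Since $g^R$ is nonconstant, $|\alpha_t|\lesssim t^{-2}|\beta_t|$. Then $g^L$ is a multiple of $\zeta-\omega$, contrary to $\kappa(h^L)>0$.

This proves (4.3). A violating function has $\iota(h_t)\ge1$, so for large $t$ semicontinuity gives

$$Z(\Delta_{j+1},h_t)\le Z(\Delta_j,h^L)+Z(\Delta_j,h^R)+4\le10+7j\,\iota(h_t)\le3+7(j+1)\iota(h_t),$$

a contradiction. ∎

**Lemma 4.2** If $t$ is large enough at each stage, then for every peak $z$ of $\Delta$ and every $(\alpha,\beta)\ne(0,0)$,

$$Z(\Delta,\alpha\zeta_z+\beta\omega_z)\le14.$$

**Proof.** Put $\pi_i=\xi_i\eta_i$. We first arrange that all ratios $\xi_{i+1}/\xi_i$ and $\eta_i/\eta_{i+1}$ are at least 5, and that any three consecutive peaks satisfy

$$\frac{\xi_{i+1}}{\xi_i}>4+16\,\frac{\pi_i+\pi_{i+1}}{\pi_{i-1}},\qquad\frac{\eta_{i-1}}{\eta_i}>4+16\,\frac{\pi_i+\pi_{i-1}}{\pi_{i+1}}. \tag{4.4}$$

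These conditions are invariant under scaling, so only those involving the new peak $(1,1)$ need checking. The ratios adjacent to it grow at least like $t^3$, while the right sides of (4.4) are $O(t^2)$. Two cases remain: the new peak is number $i-1$ in the first inequality, or number $i+1$ in the second. There the right side tends to 4, and the left side is at least 5.

Let $z$ be peak $j$. On the vertical segment leaving peak $i>j$ we have $\zeta_z=-D_i$, and $\omega_z$ rises from $S_{i-1}$ to $S_i$, where

$$D_i=\sum_{l=j+1}^i(\eta_j-\eta_l)(\xi_l-\xi_{l-1}),\qquad S_i=\sum_{l=j+1}^i(\xi_l-\xi_j)(\eta_l-\eta_{l+1}).$$

The $l$-th term of $S_i$ lies in $[\pi_l/4,\pi_l]$, and $\eta_j\xi_i/4\le D_i\le\eta_j\xi_i$. For consecutive vertical segments with $i\ge j+2$, (4.4) gives

$$\frac{S_{i+1}}{S_{i-1}}\le1+4\,\frac{\pi_i+\pi_{i+1}}{\pi_{i-1}}<\frac{\xi_{i+1}}{4\xi_i}\le\frac{D_{i+1}}{D_i}.$$

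So the ranges $[S_{i-1}/D_i,\ S_i/D_i]$ of $\psi=-\omega_z/\zeta_z$ on these vertical segments are disjoint and decreasing. On a horizontal segment, $\psi$ falls from the top of one range to the bottom of the next. From peak $j+2$ onwards, a level set of $\psi$ therefore meets at most one vertical and two horizontal segments. With the four segments between peaks $j$ and $j+2$, this makes at most seven after $z$. The swap exchanges the two inequalities (4.4), and gives at most seven before $z$. ∎

Give the basis functions of $H$ the weights by which they scale in Step 3:

| function | $1$ | $\eta$ | $\xi$ | $\zeta,\ \omega$ | $\eta\zeta$ | $\xi\omega$ | $\zeta\omega$ |
|---|---|---|---|---|---|---|---|
| weight | 0 | 2 | 3 | 5 | 7 | 8 | 10 |

Let $H^{\le d}$ be the span of those of weight at most $d$. The formulas of Section 2 show that it is invariant under shifts. Let $Z_d(\Gamma)$ be the maximum of $Z(\Gamma,h)$ over nonzero $h\in H^{\le d}$. Always $Z_0=0$, $Z_2\le3$ and $Z_{10}=Z$.

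**Lemma 4.3** If $\varepsilon$ is small enough, then for each weight $d\ge3$, with preceding weight $d'$,

$$Z_d(\Gamma_{l+1})\le\max\{Z_d(\Gamma_l)+56,\ \ 4Z(\Delta)+3Z_{d'}(\Gamma_l)\}. \tag{4.5}$$

**Proof.** Suppose that unit vectors $h_\varepsilon\in H^{\le d}$ violate the bound along a sequence $\varepsilon\to0$, and let $h_\varepsilon\to h$ on a subsequence. For a marked peak $z$ of $\Delta$, expand $h$ in the basis shifted to $z$. Let $o(z)\le d$ be the least weight that occurs.

The segments of $\Gamma_{l+1}$ outside the copies of $\Gamma_l$ converge to the segments of $\Delta$. The copy at $z$ arises by scaling with $(\varepsilon^3,\varepsilon^2,\varepsilon^5)$ in coordinates shifted to a point $z_\varepsilon\to z$. Pulling $h_\varepsilon$ back to $\Gamma_l$ multiplies its coefficients of weight $i$ at $z_\varepsilon$ by $\varepsilon^i$. Hence every limit of the normalized pull-backs lies in $H^{\le o(z)}$. By semicontinuity, along a subsequence,

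$$Z(\Gamma_{l+1},h_\varepsilon)\le Z(\Delta,h)+\sum_{z\text{ marked}}Z_{o(z)}(\Gamma_l).$$

No segment contains two peaks, so $h$ vanishes at no more than $Z(\Delta,h)$ peaks. Since $Z_0=0$ and $Z_2\le3$,

$$Z(\Gamma_{l+1},h_\varepsilon)\le4Z(\Delta,h)+\sum_{o(z)\ge3}Z_{o(z)}(\Gamma_l). \tag{4.6}$$

Write $h=a^\top Ev$. The condition $o(z)\ge3$ says that $h$ vanishes on the whole line through $z$ in the $\eta$-direction. The vectors $a$ on that line span $v(z)^\perp$, so $v(z)$ is an eigenvector of $E$. The peaks project to points in strictly convex position in the $(\xi,\zeta)$-plane, so any three of the vectors $v(z)$ are independent. Four such eigenvectors would make $E$ scalar and $h=0$. Hence the sum in (4.6) has at most three terms. If all $o(z)<d$, we obtain the second bound in (4.5).

Otherwise $o(z)=d$ for some marked $z$. Then $h$ is a multiple of one of

$$\xi_z,\qquad\alpha\zeta_z+\beta\omega_z,\qquad\eta_z\zeta_z,\qquad\xi_z\omega_z,\qquad\zeta_z\omega_z.$$

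On $\Delta$, the functions $\xi_z,\eta_z,\zeta_z,\omega_z$ vanish only on the union of the two segments before $z$ and the two after it. This union meets at most six segments and contains no other marked peak. Together with Lemma 4.2, this gives $Z(\Delta,h)\le14$.

If $h$ vanishes at another marked peak, then $h=\alpha\zeta_z+\beta\omega_z$ with $\beta\neq0$. At that peak $\partial h/\partial\eta=-\beta\xi_z\ne0$, so $o=2$. Thus $z$ gives the only term of the sum in (4.6), and we obtain the first bound in (4.5). Either case contradicts the choice of $h_\varepsilon$. ∎

**Theorem 4.1** For every $s\ge3$ there is a cone $\mathscr K\subset R^3$ with $s$ facets over which every GLCP has at most $10^5\sqrt{\log s}$ isolated solutions.

**Proof.** Run Algorithm 4.1 with $k=\lceil\sqrt{\log s}\,\rceil+1\le3\sqrt{\log s}$. By Lemma 4.1, $Z(\Delta)\le45k$. Put $b_d=\max_{l\le k}Z_d(\Gamma_l)$. Since $Z_d(\Gamma_0)=0$, Lemma 4.3 gives

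$$b_d\le56k+4Z(\Delta)+3b_{d'}\le236k+3b_{d'}.$$

Five applications, starting from $b_2\le3$, yield

$$Z(\Gamma_k)\le b_{10}\le121\cdot236k+729\le30000k.$$

The staircase $\Gamma_k$ has at least $2^{k(k-1)}\ge s$ peaks. Take an arc $\Gamma$ that begins and ends with a horizontal segment and has exactly $s-1$ horizontal segments. It projects to the graph of a concave function $\zeta(\xi)$ with $s-1$ distinct slopes. The convex hull $\Pi$ of this graph is an $s$-gon whose lower boundary is one edge. The cone $\mathscr K$ over $\{1\}\times\Pi$ carries $\Gamma$, so Theorem 2.1(ii) gives

$$\nu(\mathscr K)\le30000k+7\le10^5\sqrt{\log s}.\qquad∎$$

Theorems 3.1 and 4.1 together prove (1.2).

## 5 The regular cones and higher dimensions

We first check that the test cones of [1] lie at the opposite extreme.

**Example 5.1** Let $\mathscr K$ be spanned by $(\rho\cos\frac{2\pi i}s,\rho\sin\frac{2\pi i}s,1)$, $i=1,\dots,s$, where $\rho>0$. Take $F(x)=x$ and $G(x)=e_3-x$ with $e_3=(0,0,1)$. A solution in the cell of a face must be the orthogonal projection of $e_3$ onto the span of that face, so all solutions are isolated.

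The points $0$ and $e_3$ are solutions. If $c\in R^2$ is a vertex or an edge midpoint of the polygon, then

$$x=\frac{(c,1)}{1+\|c\|^2},\qquad G(x)=\frac{(-c,\|c\|^2)}{1+\|c\|^2}$$

gives another, because $c^\top y\le\|c\|^2$ on the polygon. Hence $\nu(\mathscr K)=2s+2$, the number of cells.

In higher dimensions we obtain the following partial result.

**Corollary 5.1** For $s\ge m\ge4$,

$$\frac1{18}\sqrt{\frac{\log\log s}{m-2}}-1\ \le\ \nu_m(s)\ \le\ 3^{m-3}\,10^5\sqrt{\log s}.$$

**Proof.** For the upper bound take $\mathscr K_3\times R_+^{m-3}$, where $\mathscr K_3$ is the cone of Theorem 4.1 with $s-m+3$ facets. Sort the isolated solutions into $3^{m-3}$ classes according to which of $F_i(x),G_i(x)$ vanish for $i>3$. On the affine subspace defined by these equations, the members of a class are isolated solutions of a GLCP over $\mathscr K_3$, because the other inequalities with $i>3$ are strict. The bound follows.

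For the lower bound, regard each face or section as a cone in its own span. We use two comparisons.

First, $\nu(\mathscr F)\le\nu(\mathscr K)$ for a facet $\mathscr F$ with inner normal $a$, and hence for every face. Indeed, given a GLCP over $\mathscr F$, replace $G$ by $G+\tau a$. Solutions of the new problem over $\mathscr K$ solve the old one, and for large $\tau$ all of the finitely many old isolated solutions survive.

Second, let $V$ be a generic three-dimensional subspace meeting the interior of $\mathscr K$. At a nonzero point of $\mathscr K\cap V$ at most two facets are active, and their normals have independent projections on $V$. Given a GLCP over $\mathscr K\cap V$, add a variable $y\in V^\perp$ and replace $G(x)$ by $G(x)+y$. Solutions over $\mathscr K$ project to solutions over $\mathscr K\cap V$, and each of the latter with $F(x)\ne0$ has exactly one lift. Hence $\nu(\mathscr K)\ge\nu(\mathscr K\cap V)-1$.

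Let $D\ge3$ be the largest number of facets of such a section of a face of $\mathscr K$ of dimension at least three. We show by induction that a face of dimension $j\ge3$ has at most $2^{D^{j-2}}$ facets. For $j=3$ it has at most $D$. For $j>3$, any two of its facets are met by a common generic section, so the adjacency graph of its facets has diameter at most $D/2$. The degrees are at most $\delta=2^{D^{j-3}}$, so the graph has at most $\delta^D$ vertices.

Thus $\log\log s\le(m-2)\log D$. The two comparisons and Theorem 3.1 give $\nu(\mathscr K)\ge\frac1{18}\sqrt{\log D}-1$. ∎

We have not determined the order of $\nu_m(s)$ for $m\ge4$.
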